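# A Short Convergence Proof for Singular Value Thresholding without Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Singular value thresholding (SVT) can be computed by a polar decomposition followed by a Newton iteration for the projection onto a 2-norm ball. Cai and Osher, who introduced this iteration, proved that every step at least halves the error, and that the convergence is quadratic unless the threshold is a singular value. In this paper, we give a simpler proof of their theorem, with the same hypotheses and constants. A Newton step squares the distances to the two roots of a quadratic and divides both by one positive number. The theorem follows by taking the smaller of the two distances. The proof needs no case distinction and no closed formula for the iterates, and it also gives the convergence of the polar step.

## 1 Introduction

Let $Y\in\mathbb R^{m\times n}$, $m\ge n$, have the singular value decomposition (SVD) $Y=U\,\mathrm{diag}(\sigma_i)\,V^T$, and let $\tau>0$. The SVT of $Y$ is

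$$\mathcal D_\tau(Y)=U\,\mathrm{diag}\big((\sigma_i-\tau)_+\big)\,V^T,\qquad\text{where}\quad t_+=\max\{t,0\}.$$

It is the proximal operator of the nuclear norm, and methods for matrix completion such as [2] evaluate it at every step. To save the cost of the SVD, Cai and Osher [3] proceed in three stages.

1. Find the polar decomposition $Y=WZ$, with $Z$ symmetric nonnegative definite, by Higham's method [7].
2. Find $P=\mathcal P_\tau(Z):=\arg\min_{\|X\|_2\le\tau}\|X-Z\|_F$ by the iteration
$$P_{k+1}=(2P_k-Z-\tau I)^{-1}(P_k^2-\tau Z),\qquad P_0=0.\tag{1}$$
3. Return $\mathcal D_\tau(Y)=Y-WP$.

Their main theorem [3, Theorem 2], restated as Theorem 1 below, says that (1) is well defined and bounds its error at every step. On each eigenvalue $z$ of $Z$, the iteration is Newton's method for $(x-z)(x-\tau)=0$. Earlier analyses of this scalar iteration follow two routes.

- The first route confines the iterates to the interval $[0,p)$, where $p=\min\{z,\tau\}$. In [3, Lemma 2], the lower end of the interval is handled by a sign analysis, and the upper end by separate computations for $z>\tau$ and $z<\tau$. The case $z=\tau$ is left implicit. The case $z=0$, where the interval is empty, needs a small separate argument. In their simplified proof of Kantorovich's theorem, Ferreira and Svaiter [5, Propositions 2 and 3] obtain the same interval, for positive roots, from the signs of the quadratic and its derivative and from Taylor's formula.

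- The second route, which goes back to Schröder [9] and Cayley [4], uses the fact that each step squares the *quotient* of the distances to the two roots. Solving for the iterates gives a closed formula, from which error bounds are extracted; see [6] and [5, Corollary 4 and Section 4.1]. The same device is standard for the polar decomposition and the matrix square root [7, 8]. At a double root the quotient is identically $1$, so a second argument is required.

Our proof takes the *minimum* of the two distances instead of their quotient. This minimum is the error itself, whichever root is the smaller and whether or not the roots coincide, so nothing has to be solved for. The identities for the two distances are classical. They appear one in each case in [3, (18) and (19)], and together, on the way to the quotient, in [5, Section 4.1], which is the closest earlier argument. Our contribution is the observation that this pair of identities gives well-definedness and both rates directly, so that the other steps of both routes can be dropped.

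We remark that Becker [1] recently reduced SVT to two polar decompositions. That is a different algorithm, and (1) is not analyzed there.

Section 2 contains the proof, first for scalars and then for matrices. Section 3 gives exact examples, and Section 4 concludes.

## 2 Convergence of the Algorithm

We identify the projection in Section 2.1, treat scalars in Section 2.2, and pass to matrices in Section 2.3. No result of the papers cited above is used.

### 2.1 Diagonal form of $\mathcal P_\tau(Z)$

Write $Z=V\,\mathrm{diag}(z_i)\,V^T$, with $V$ orthogonal and $z_i\ge0$. We recall the reason for the standard formula

$$\mathcal P_\tau(Z)=V\,\mathrm{diag}\big(\min\{z_i,\tau\}\big)\,V^T.\tag{2}$$

If $\|X\|_2\le\tau$, then the diagonal entries of $V^TXV$ are at most $\tau$, so $\|X-Z\|_F^2\ge\sum_i(z_i-\tau)_+^2$. Equality holds exactly when $X$ is the right-hand side of (2), which lies in the ball.

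### 2.2 Convergence for scalars

For a number $z\ge0$, the iteration (1) reads

$$p_{k+1}=\frac{\tau z-p_k^2}{z+\tau-2p_k},\qquad p_0=0.\tag{3}$$

**Lemma 1** *Let $z\ge0$ and $\tau>0$. Then (3) is well defined, and the errors $e_k=\min\{z,\tau\}-p_k$ are nonnegative and satisfy*

$$e_{k+1}\le\tfrac12e_k,\qquad |z-\tau|\,e_{k+1}\le e_k^2.\tag{4}$$

*Proof.* Put $a_k=z-p_k$ and $b_k=\tau-p_k$. The denominator in (3) is $a_k+b_k$. When it is nonzero,

$$(a_k+b_k)\,a_{k+1}=z(z+\tau-2p_k)-\tau z+p_k^2=a_k^2,$$

and so, by the symmetry between $z$ and $\tau$,

$$(a_{k+1},\,b_{k+1})=\frac{(a_k^2,\;b_k^2)}{a_k+b_k}.\tag{5}$$

This rule turns a pair of nonnegative numbers, not both zero, into another such pair. Since $(a_0,b_0)=(z,\tau)$ is such a pair, every step is defined. Now $e_k=\min\{a_k,b_k\}\ge0$, and taking the smaller entry in (5) gives

$$e_{k+1}=\frac{e_k^2}{a_k+b_k}.\tag{6}$$

Both bounds follow, because $a_k+b_k\ge2e_k$ and $a_k+b_k\ge|a_k-b_k|=|z-\tau|$. □

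### 2.3 Convergence for matrices

#### 2.3.1 The projection

The main theorem is obtained by applying Lemma 1 to each eigenvalue.

**Theorem 1** (Cai and Osher [3, Theorem 2]) *Let $\tau>0$, let $Z$ be any symmetric nonnegative definite matrix, such as the symmetric factor in a polar decomposition $Y=WZ$, and let $P=\mathcal P_\tau(Z)$. Then (1) is well defined, and for every $k\ge0$,*

$$\|P_{k+1}-P\|_2\le\tfrac12\|P_k-P\|_2.\tag{7}$$

*If $Z-\tau I$ is invertible, then also*

$$\|P_{k+1}-P\|_2\le\|(Z-\tau I)^{-1}\|_2\,\|P_k-P\|_2^2.\tag{8}$$

*Proof.* Let $p_{k,i}$ and $e_{k,i}$ be the iterates and errors of Lemma 1 for $z=z_i$, and set $P_k=V\,\mathrm{diag}(p_{k,i})\,V^T$. The eigenvalues of $Z+\tau I-2P_k$ are the nonzero denominators in (3). Hence the inverses in (1) exist, and these $P_k$ satisfy (1). By (2), $\|P_k-P\|_2=\max_ie_{k,i}$. Taking the maximum over $i$ in (4) gives (7). It also gives (8), since $|z_i-\tau|^{-1}\le\|(Z-\tau I)^{-1}\|_2$ for every $i$. □

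#### 2.3.2 The polar decomposition

The proof of the main theorem is complete. The same lemma also covers the Newton iteration for the polar factor [7],

$$W_{k+1}=\tfrac12\big(W_k+W_k^{-T}\big),\qquad W_0=Y,\tag{9}$$

for which [3] uses a second scalar lemma. The estimate below is that of [3, Theorem 1]. It is printed there with no restriction on $k$, but Section 3 shows that it can fail at $k=0$.

**Corollary 1** *Let $Y$ be square and nonsingular, with orthogonal polar factor $W$. Then (9) is well defined, and*

$$\|W_{k+1}-W\|_2\le\tfrac12\min\big\{\|W_k-W\|_2,\ \|W_k-W\|_2^2\big\}$$

*for every $k\ge1$. This holds for $k=0$ too if all singular values of $Y$ are at least $1$.*

*Proof.* Let $Y=U\Sigma V^T$ be an SVD, so that $W=UV^T$. By induction, $W_k=UD_kV^T$ with $D_k$ diagonal and positive definite, and a step replaces each diagonal entry $w$ by $w'=\frac12(w+w^{-1})\ge1$. Thus $w\ge1$ for the stated values of $k$. Apply Lemma 1 with $(w-1,w+1)$ in place of $(z,\tau)$. Then $e_0=w-1$, and (6) gives $e_1=(w-1)^2/(2w)=w'-1$. By (4),

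$$0\le w'-1\le\tfrac12\min\{w-1,\ (w-1)^2\}.$$

Taking the maximum over the diagonal entries finishes the proof. □

## 3 Numerical Examples

First, we take $\tau=1$ and $Z=\mathrm{diag}(0,1,2)$. Table 1 lists the pairs produced by (5) in exact arithmetic. The one rule covers an iterate that is exact from the start, linear convergence at a double root, and quadratic convergence at a simple root.

Table 1: The pairs $(a_k,b_k)$ for $\tau=1$. The smaller entry is the error.

| $z$ | $k=0$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|
| $0$ | $(0,1)$ | $(0,1)$ | $(0,1)$ | $(0,1)$ |
| $1$ | $(1,1)$ | $(\frac12,\frac12)$ | $(\frac14,\frac14)$ | $(\frac18,\frac18)$ |
| $2$ | $(2,1)$ | $(\frac43,\frac13)$ | $(\frac{16}{15},\frac1{15})$ | $(\frac{256}{255},\frac1{255})$ |

Next, both constants in Theorem 1 are sharp already for scalars. Since $a_k+b_k=2e_k+|z-\tau|$, equation (6) gives $e_{k+1}=e_k/2$ when $z=\tau$, and $e_{k+1}/e_k^2\to1/|z-\tau|$ when $0<z\ne\tau$.

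Finally, the restriction on $k$ in Corollary 1 cannot be dropped. For the $1\times1$ matrix $Y=1/4$, we have $W=1$ and $W_1=17/8$, so the first step increases the error from $3/4$ to $9/8$. Theorem 1 needs no such restriction.

## 4 Conclusion and Discussion

We derived the convergence theorem of Cai and Osher from the single rule $(a,b)\mapsto(a^2,b^2)/(a+b)$. The iteration is well defined because the rule preserves nonzero nonnegative pairs. The linear rate comes from $a+b\ge2\min\{a,b\}$, and the quadratic rate comes from $a+b\ge|a-b|$. Singular matrices and eigenvalues equal to the threshold need no separate treatment.

Like the original theorem, these statements concern exact arithmetic. Rounding errors need not commute with $Z$, and the closely related Newton iteration for the matrix square root can be unstable for this reason [8]. A floating-point analysis of (1) would therefore require further arguments.
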